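# Efficient estimation of the shape parameter of Gamma-driven CARMA processes from high-frequency observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gamma process with shape parameter $a$ drives a causal stationary CARMA$(p,q)$ process with known, coprime polynomials, which is recorded without error at the times $0,h,\dots,nh$. We determine how much information about $a$ this record contains. As $n\to\infty$ and $h\to0$, at any relative speed, the model is locally asymptotically normal with information $\kappa_p/a^2$ per observation, compared with $1/a^2$ for the increments of the Gamma process itself. The constant $\kappa_p$ depends neither on $q$ nor on the coefficients, and we give a formula for it. In particular $\kappa_1=1$, $\kappa_2=2/3$, $\kappa_3\approx0.611$ and $\kappa_p-1/2\sim\pi^2/(6p^2)$. For $a$ in the interior of a known compact interval, we construct an efficient estimator that does not require knowledge of the scale parameter. Local asymptotic normality and efficiency extend to a class of driving processes containing the symmetric variance Gamma process. They also extend to multivariate CARMA processes with one-dimensional noise, for which the constant depends only on the observability indices of the sampled system.

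## 1. Introduction

A continuous-time autoregressive moving average (CARMA) process of order $(p,q)$ is a stationary solution of the formal differential equation
$$
P(\mathrm D)Y(t)=Q(\mathrm D)\,\mathrm DL(t),\qquad \mathrm D=\frac{\mathrm d}{\mathrm dt},
$$
where $P$ and $Q$ are polynomials of degrees $p>q$ and $L$ is a Lévy process. The Gaussian case goes back to [6], general Lévy noise was admitted in [2], and the multivariate theory was developed in [12].

To estimate the law of $L$, Brockwell, Davis and Yang [3] and Brockwell and Schlemm [5] reconstruct its increments from the observations $Y(0),Y(h),\dots,Y(nh)$. The main result of [5] states that suitable moment estimators computed from the reconstructed unit increments behave like those computed from the true ones, provided that the horizon $N=nh$ tends to infinity and $Nh\to0$. The method is illustrated there with a Gamma process, whose shape parameter $a$ is estimated with a variance of order $1/N$.

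If the Gamma process itself is observed on the same grid, much more is possible: Masuda [13], [14, Section 2.3.2] showed that the optimal asymptotic variance is then $a^2/n$. This leads to a question that does not seem to have been considered. *How much of this information is left if the Gamma process passes through a CARMA filter before it is sampled?*

One might expect that nothing is lost. For the volatility of a diffusion, integrated observations are asymptotically as informative as direct ones [7], and if $p-q=1$, the increments of $Y$ are to first order proportional to those of $L$. Failing that, one might expect the loss to depend on $p-q$, which governs the smoothness of $Y$ and its local second-order structure [4].

Neither expectation is correct. Assume that $P$ and $Q$ are known and coprime and that the zeros of $P$ have negative real parts. Our main result, Theorem 6.1, shows that the fraction of the information that survives is a constant $\kappa_p$ depending on $p$ alone. By Theorem 4.4,
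$$
\kappa_1=1,\quad \kappa_2=\tfrac23,\quad \kappa_3\approx0.611,\quad \kappa_4\approx0.568,\qquad \kappa_p=\frac12+\frac{\pi^2+o(1)}{6p^2}.
$$
No relation between $n$ and $h$ is needed. If a single Gamma process drives $d$ linearly independent outputs, the corresponding constant is at least $d/2$. Two outputs are therefore asymptotically never less informative about $a$ than the true increments.

The loss is easiest to understand for $p=2$. The largest jump of $L$ in the $k$th sampling interval has size roughly $e^{-t_k/h}$, where the $t_k$ are independent exponential variables with rate $a$. On this scale, the autoregressive residuals of the sampled process display only the numbers $\min(t_{k-1},t_k)$. A value $t_k$ that exceeds both of its neighbours never appears, and this happens with probability $1/3$. For larger $p$, exact nonlinear relations between the residuals allow smaller jumps to be seen behind larger ones. A matching problem then decides which jumps are visible.

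Several ingredients of the proof come from earlier work. The series representation of the noise is Bondesson's [1]. Counting two degrees of freedom per jump is the principle behind sampling at a finite rate of innovation [17], and Lemma 5.1 adapts the classical argument that secant varieties of curves have the expected dimension [18]. The preservation of local asymptotic normality under a reduction of the data was studied in [10], and the device of enclosing an experiment between two block experiments appears in [7, 8]. What we add is the identification of the limiting score, and with it the value of the information.

As in [5], the coefficients are assumed known. As in [13], the observations are exact, which matters because the information is carried by exponentially small jumps. Our efficient estimator shows that the bound is sharp, but it is not designed for computation. We do not treat multidimensional driving processes.

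### 1.1. Outline of the paper

Section 2 introduces the driving processes, and Section 3 gives a moving average representation of the sampled CARMA process. In Section 4 we define visible jumps and compute their frequency. Section 5 shows that, as $h\to0$, the score of a fixed block of observations converges to the score of its visible jumps. Section 6 contains the results on local asymptotic normality and efficient estimation, and Section 7 returns to the example of [5]. Three technical proofs are collected in Appendix A.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $|W|$ for the cardinality of a set, $x^+=\max(x,0)$, and $[z^j]$ for the coefficient of $z^j$ in a power series. Superscripts denote components of vectors. The total variation and Hellinger distances are $d_{TV}$ and $d_H$. Likelihood ratios refer to absolutely continuous parts. The letters $C$ and $c$ denote positive constants that do not depend on $h$ or $n$ and may change from line to line.

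## 2. Lévy processes of Gamma type

In this section we define the driving process and represent it in a form suited to small sampling intervals.

**Assumption 1.** The real random variable $\xi$ has a known density $f$ of bounded variation, and $\mathbb E|\xi|^\gamma<\infty$ for some $\gamma>0$. For parameters $a,b>0$, the Lévy process $L$ is the sum of its jumps and has Lévy density $a\,\mathbb P(b\xi/x>1)/|x|$.

If $\xi$ is standard exponential, $L$ is the Gamma process with shape parameter $a$ and scale parameter $b$. The Laplace distribution gives the symmetric variance Gamma process.

We call the interval $((k-1)h,kh]$ the $k$th *cell*. For each $k$ and each $j\geq1$ we take a *gap* $g_{kj}$, exponentially distributed with rate $a$, and *marks* $\xi_{kj}$ with density $f$ and $\tau_{kj}$ uniform on $(0,1)$. All these variables are independent. The *levels* $t_{kj}=g_{k1}+\dots+g_{kj}$ then form a Poisson process of rate $a$ for each $k$. By the mapping theorem for Poisson processes, $L$ can be realized as the process with jumps of size
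$$
b\,\xi_{kj}\,e^{-t_{kj}/h}\quad\text{at the times}\quad (k-1+\tau_{kj})h.
$$
The law of the gaps and marks does not depend on $h$, so limits as $h\to0$ can be taken on a fixed probability space.

## 3. Moving average representation of sampled CARMA processes

Let $P$ be a monic real polynomial of degree $p$, and let $Q(z)=B_0+\dots+B_{p-1}z^{p-1}$ have coefficients in $\mathbb R^d$. We use the controller canonical form of [5],
$$
\mathrm dX(t)=AX(t)\,\mathrm dt+E_p\,\mathrm dL(t),\qquad Y(t)=BX(t),
$$
where $A$ is the companion matrix of $P$, $E_p$ is the last unit vector of $\mathbb R^p$, and $B=[B_0\ \cdots\ B_{p-1}]$.

**Assumption 2.** The zeros of $P$ have negative real parts, the vector $Q$ does not vanish at any of them, and $B$ has rank $d$.

We take $X$ to be the stationary solution. The pair $(A,E_p)$ is controllable, and $(A,B)$ is observable by the eigenvector test [9]. No minimum-phase condition is imposed. With $\Phi=e^{Ah}$ we have $X(kh)=\Phi X((k-1)h)+Z_k$, where
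$$
Z_k=b\sum_{j\geq1}\xi_{kj}e^{-t_{kj}/h}w_h(\tau_{kj}),\qquad w_h(\tau)=e^{Ah(1-\tau)}E_p. \tag{3.1}
$$

Let $\beta_1,\dots,\beta_d$ be the rows of $B$. We list the vectors $\beta_i\Phi^j$ in order of increasing $j$, and for equal $j$ in order of increasing $i$. We regard them as vectors over the field of functions of $h$ that are meromorphic near zero. The *observability index* $p_i\geq1$ is the least $j$ for which $\beta_i\Phi^j$ depends linearly on its predecessors.

Multiplication by $\Phi$ shows that this dependence persists for all larger $j$. Since $(\Phi-\mathrm{Id})/h\to A$, the pair $(\Phi,B)$ is observable for small $h>0$. Hence $p_1+\dots+p_d=p$, and in particular $p_1=p$ if $d=1$.

Write $\beta_i\Phi^{p_i}=\sum_{l,j}\alpha_{ilj}(h)\beta_l\Phi^j$, the sum running over predecessors, and choose $m_0\geq0$ such that all $h^{m_0}\alpha_{ilj}(h)$ are analytic at zero. We define the *residuals*
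$$
U^i_k=h^{m_0}\Big[Y^i(kh)-\sum_{l,j}\alpha_{ilj}(h)\,Y^l\big((k-p_i+j)h\big)\Big]. \tag{3.2}
$$

**Lemma 3.1.** *There are row vectors $\theta_{ij}(h)$, analytic at $h=0$, such that*
$$
U_k^i=\sum_{j=0}^{p_i-1}\theta_{ij}(h)Z_{k-j}.
$$
*For small $h>0$ these $p$ vectors are linearly independent.*

*Proof.* Express the observations in (3.2) through $X((k-p_i)h)$ and the later $Z$'s. The state cancels by the choice of the $\alpha_{ilj}$, which gives the representation.

Suppose that all $\theta_{ij}(h)z$ vanish. Run the state recursion from rest with the single input $Z_0=z$. All residuals are then zero, and solving (3.2) recursively in $k$ and $i$ shows that all outputs $B\Phi^kz$ are zero. Observability gives $z=0$. $\square$

We call the indices $(i,k)$ of the residuals *sites*, and we define the *window* of cell $k$ as
$$
\mathcal W_k=\{(i,k+j):1\leq i\leq d,\ 0\leq j<p_i\},\qquad|\mathcal W_k|=p.
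$$
A unit jump at relative position $\tau$ in cell $k$ adds a vector $v_k(\tau)$ to the array of residuals. This vector is supported on $\mathcal W_k$, where it has the entries $\theta_{ij}(h)w_h(\tau)$. These entries are analytic in $(h,\tau)$ near $\{0\}\times[0,1]$. By Lemma 3.1 and controllability, they are linearly independent functions of $\tau$ for each small $h>0$.

The complete sequence of gaps in a single cell determines $a$. The next lemma shows that only the first few gaps matter for $Z_k$.

**Lemma 3.2.** *Suppose that Assumptions 1 and 2 hold, and let $\mathcal A\subset(0,\infty)$ be a compact interval.*

i) *Let $\mu_{a',a}$ be the law of $Z_1$ when the first $p+1$ gaps have rate $a'$ and the others have rate $a$. For small $h$ and all $a,a'\in\mathcal A$ with $|a'-a|\leq\frac14\min\mathcal A$,*
$$
d_H(\mu_{a',a'},\mu_{a',a})\leq Ch^{1/4}|a'-a|.
$$

ii) *The law of $X(0)$ is continuous in $(a,b)$ with respect to total variation.*

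The proof is given in Appendix A.1.

## 4. Visible jumps

In this section we study the combinatorial model that determines the information. It involves the CARMA process only through the windows.

### 4.1. A matching problem

Let $I$ be a finite set of sites, and suppose that cell $k$ contains $c_k$ jumps, with $\sum_kc_k<\infty$. Each jump supplies two tokens, one for its size and one for its position. A token may be placed on any site of $I$ in the window of its cell, and a site holds at most one token. By König's theorem [11], the largest number of tokens that can be placed is
$$
r(I)=\min_{W\subset I}F(W),\qquad F(W)=|W|+2\sum_kc_k\mathbf 1\{\mathcal W_k\cap I\not\subset W\}.
$$
We call $r(I)$ the *rank*. The *slack* of cell $k$ is
$$
s_k=\min_{W\supset\mathcal W_k\cap I}F(W)-r(I)=|\mathcal W_k\cap I|+r(I\setminus\mathcal W_k)-r(I). \tag{4.1}
$$
A cell is *closed* if its slack is zero, and *open* otherwise.

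**Lemma 4.1.**

i) *An additional jump in cell $k$ increases $r(I)$ by $\min(2,s_k)$.*

ii) *The function $F$ has a largest minimizer $W^*$. Cell $k$ is closed if and only if $\mathcal W_k\cap I\subset W^*$, and this is the case if $2c_k\geq p$.*

iii) *The set $W^*$ can only grow when jumps are added. A jump added to a closed cell does not affect $W^*$, either then or after further additions.*

*Proof.* The new jump leaves $F$ unchanged on supersets of $\mathcal W_k\cap I$ and adds two elsewhere. This gives i).

The function $F$ is submodular, that is, $F(W\cup W')+F(W\cap W')\leq F(W)+F(W')$. Hence the union of two minimizers is a minimizer. If $2c_k\geq p$, adjoining $\mathcal W_k\cap I$ to a set does not increase $F$. This proves ii).

Adding a jump replaces $F$ by $F+g$ with $g$ nonincreasing. If $W$ minimizes $F$ and $W'$ minimizes $F+g$, submodularity gives $(F+g)(W\cup W')\leq(F+g)(W')$. Thus $W^*$ grows. Finally, a jump in a closed cell contributes nothing to $F$ on supersets of the present $W^*$, and all later largest minimizers are such supersets. $\square$

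### 4.2. Poisson arrivals

Fix $\ell\geq p$ and consider the block of cells $1,\dots,\ell$. Put
$$
I^+=\mathcal W_1\cup\dots\cup\mathcal W_\ell,\qquad I^-=\{(i,k):p_i\leq k\leq\ell\}.
$$
Thus $I^+$ consists of the sites affected by the block, and $I^-$ of those affected by no other cell.

Given $I\subset I^+$, we add the jumps of the block in order of increasing level. We write $r_t(I)$, $s_k(t)$ and $W^*(t)$ for the quantities determined by the jumps of level at most $t$. Cell $k$ closes at some level $\sigma_k\leq t_{kp}$, and the final rank is $|I|$.

A jump is *visible* if it increases the rank, that is, if it arrives in an open cell. Let $K(I)$ be the number of visible jumps, and put
$$
S(I)=K(I)-a\sum_{k=1}^\ell\sigma_k,\qquad S=\sum_{k=1}^\ell\sum_{j=1}^{p+1}(1-ag_{kj}).
$$
The variable $S$ is the score for $\log a$ of the first $p+1$ gaps of all cells in the block. Both $S$ and $S(I)$ have moments of all orders.

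**Lemma 4.2.** *Let $\mathscr G$ be the $\sigma$-algebra generated by the cells and levels of the visible jumps. Then $\mathbb E[S\mid\mathscr G]=S(I)$ and $\mathbb E S(I)^2=\mathbb EK(I)$.*

*Proof.* By Lemma 4.1 iii), the $\sigma_k$ are $\mathscr G$-measurable. They are also stopping times for the level processes. We may therefore generate the levels from two independent Poisson arrays, using the first in each cell until it closes and the second afterwards.

Consequently, given $\mathscr G$, the levels of cell $k$ beyond $\sigma_k$ form a Poisson process of rate $a$. If the cell has $K_k\leq p$ visible jumps, then
$$
\mathbb E[p+1-at_{k,p+1}\mid\mathscr G]=K_k-a\sigma_k,
$$
which proves the first claim. The second holds because $S(I)$ is the terminal value of the compensated counting process of the visible jumps. $\square$

Suppose that there is a run of $p$ empty cells on each side of cell $k$. The windows of the cells between the two runs are disjoint from those of the cells beyond them, so $F$ splits into separate terms. Hence $s_k$ depends only on the cells between the runs, provided that $I$ contains their windows. This defines the slack $s^\lambda$ of cell $0$ when the $c_k$, $k\in\mathbb Z$, are independent Poisson variables with mean $\lambda$ and all sites are available. We put
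$$
\kappa=\kappa(p_1,\dots,p_d)=\int_0^\infty\mathbb P(s^\lambda\geq1)\,\mathrm d\lambda. \tag{4.2}
$$

**Proposition 4.3.** *Both $\mathbb EK(I^+)/\ell$ and $\mathbb EK(I^-)/\ell$ converge to $\kappa$ as $\ell\to\infty$. Moreover,*
$$
\kappa=\frac d2+\frac12\int_0^\infty\mathbb P(s^\lambda=1)\,\mathrm d\lambda, \tag{4.3}
$$
*and $\kappa=d/2$ if the indices $p_i$ can be arranged in equal pairs.*

*Proof.* By compensation, $\mathbb EK(I^\pm)=\sum_k\int_0^\infty a\,\mathbb P(s_k(t)\geq1)\,\mathrm dt$. Fix $t$. As the distance of $k$ from both ends of the block tends to infinity, the block contains empty runs on both sides of $k$ with probability tending to one. The law of $s_k(t)$ therefore converges to that of $s^{at}$. The bound $\mathbb P(s_k(t)\geq1)\leq\mathbb P(t_{kp}>t)$ and dominated convergence give the first claim.

The increments of the rank of $I^+$ add up to $|I^+|=d\ell+p-d$. The same argument thus gives $d=\int_0^\infty\mathbb E\min(2,s^\lambda)\,\mathrm d\lambda$, which is (4.3).

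For $I=I^+$, every minimizer of $F$ is a union of windows. If the indices are paired, such a union has even cardinality. The rank is then always even, and $K(I^+)=|I^+|/2$. $\square$

### 4.3. The univariate case

For $d=1$ we write $\kappa_p$ for the constant (4.2). It can be computed by means of a finite dam, whose stationary law is found by a classical method [15].

**Theorem 4.4.** *With $G_\lambda(z)=e^{\lambda(z^2-1)}$,*
$$
\kappa_p=\int_0^\infty\frac{[z^{p-1}]\,(1-z)\,G_\lambda(z)\,(G_\lambda(z)-z)^{-2}}{\big([z^{p-1}]\,(G_\lambda(z)-z)^{-1}\big)^2}\,\mathrm d\lambda. \tag{4.4}
$$
*Moreover, $p^2(\kappa_p-1/2)\to\pi^2/6$ as $p\to\infty$.*

*Proof.* We identify sites with integers, so that $\mathcal W_k=\{k,\dots,k+p-1\}$. We discard the jumps beyond an empty run on each side of cell $0$. Starting from zero far to the left, define
$$
J_k=\min(p,D_{k-1}+2c_k),\qquad D_k=(J_k-1)^+,\qquad m_k=m_{k-1}+\min(1,J_k).
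$$
We claim that the tokens of the cells up to $k$ have three properties:

- at most $m_k$ of them can be placed on sites $\leq k$;
- at most $m_k+D_k$ of them can be placed altogether;
- some placement occupies $m_k$ sites $\leq k$ together with the sites $k+1,\dots,k+D_k$.

For the induction step, put the tokens of cell $k$ on the first free sites of its window. The first $J_k$ sites of the window are then occupied. No placement uses more than $m_{k-1}+p$ tokens or more than $m_{k-1}+D_{k-1}+2c_k$ tokens, and the sites $\leq k$ hold at most $m_{k-1}+1$. The claim follows.

Put $(m^-,D^-)=(m_{-1},D_{-1})$, and define $(m^+,D^+)$ symmetrically from the cells $k>0$. The rank without the sites of $\mathcal W_0$ is $m^-+m^+$. Combine the two placements, drop one token wherever they overlap, and fill the remaining sites of $\mathcal W_0$ from cell $0$. This places $m^-+m^++\min(p,D^-+D^++2c_0)$ tokens, which is maximal by the first two properties. By (4.1),
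$$
s^\lambda=(p-D^--D^+-2c_0)^+. \tag{4.5}
$$

The three variables in (4.5) are independent. An empty run resets the Markov chain $(D_k)$ to zero, so $D^-$ and $D^+$ have its stationary law. The stationary distribution function satisfies
$$
\mathbb P(D\leq j)=\sum_l\mathbb P(2c_0=l)\,\mathbb P(D\leq j+1-l),\qquad 0\leq j\leq p-2,
$$
and is determined by this recursion and by $\mathbb P(D\leq p-1)=1$. Since $G_\lambda$ is the generating function of $2c_0$, the numbers $\omega_j=[z^j](G_\lambda(z)-z)^{-1}$ obey the same recursion. Hence
$$
\mathbb P(D\leq j)=\omega_j/\omega_{p-1},\qquad0\leq j\leq p-1. \tag{4.6}
$$
Up to order $p-1$, the generating function of $D$ therefore agrees with $(1-z)/\{\omega_{p-1}(G_\lambda(z)-z)\}$. It follows that $\mathbb P(D^-+D^++2c_0\leq p-1)$ is the integrand in (4.4). The asymptotic statement is proved in Appendix A.2. $\square$

For $p=1,2,3$ the integrands are
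$$
e^{-\lambda},\qquad 2e^{-2\lambda}-e^{-3\lambda},\qquad\frac{3e^{-3\lambda}-2e^{-4\lambda}-\lambda e^{-5\lambda}}{(1-\lambda e^{-2\lambda})^2},
$$
which give $\kappa_1=1$, $\kappa_2=2/3$ and $\kappa_3\approx0.611$.

## 5. The score of a block of observations

In this section $\ell$ is fixed and $h\to0$. The scale plays no role, so we take $b=1$. For $I\subset I^+$ we restrict the vectors $v_k$ to $I$ and consider the contribution of the block to the residuals,
$$
V_h(I)=\sum_{k=1}^\ell\sum_{j\geq1}\xi_{kj}e^{-t_{kj}/h}v_k(\tau_{kj})\in\mathbb R^I.
$$
We show that the invisible jumps can asymptotically be omitted from this vector, and that $S(I)$ can be recovered from it. Both facts rest on a linear interpretation of the rank.

**Lemma 5.1.** *Fix a small $h>0$ and finitely many jumps, in cells $k_1,k_2,\dots$ For almost all positions $\tau_1,\tau_2,\dots$, the vectors $v_{k_i}(\tau_i)$ and $v'_{k_i}(\tau_i)$ span a subspace $T\subset\mathbb R^I$ of dimension $r(I)$. If cell $k$ is closed, then $\mathbb R^{\mathcal W_k\cap I}\subset T$. If the last jump increases the rank by one, its vector $v$ alone accounts for the increase in dimension.*

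*Proof.* We use induction on the number of jumps, simultaneously for all $I$. Put $E=\mathbb R^{\mathcal W_k\cap I}$. The dimension formula for $I$ and $I\setminus\mathcal W_k$, together with (4.1), shows that $(T+E)/T$ has dimension $s_k$. In particular $E\subset T$ if cell $k$ is closed.

Now add a jump in cell $k$. The curve $v_k$ spans $E$, so its image $\bar v$ in $(T+E)/T$ is an analytic curve spanning that space. If $s_k\geq1$, then $\bar v\neq0$ almost everywhere. If $s_k\geq2$, then $\bar v$ and $\bar v'$ are independent almost everywhere, since otherwise $\bar v$ would lie on a line through the origin. The dimension thus increases by $\min(2,s_k)$, in agreement with Lemma 4.1 i). $\square$

Number the visible jumps in order of level. Let $t_i$, $k_i$ and $\rho_i\in\{1,2\}$ be their levels, cells and rank increments, and let $x=(\xi_i,\tau_i)_i$ collect their marks. Their contribution to $V_h(I)$ is
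$$
\Psi_h(x)=\sum_i\xi_ie^{-t_i/h}v_{k_i}(\tau_i).
$$
We call all the $\xi_i$, and the $\tau_i$ with $\rho_i=2$, the *active coordinates*. The derivative of $\Psi_h$ with respect to them is $M_h(x)\Gamma_h$. Here $M_h$ has the columns $v_{k_i}(\tau_i)$ and, if $\rho_i=2$, $\xi_iv_{k_i}'(\tau_i)$, and $\Gamma_h$ is diagonal with the corresponding entries $e^{-t_i/h}$. By Lemma 5.1, the square matrix $M_h(x)$ is invertible for almost every $x$.

The entries of $M_h$ and their derivatives are bounded for bounded $x$, uniformly for small $h$. A minor that does not vanish identically in $(h,x)$ has the form $h^m(g(x)+O(h))$ with a nonzero analytic function $g$. Hence, for almost every $x$,
$$
\text{its absolute value exceeds }2\eta_h\text{ for all small }h,\qquad\eta_h:=e^{-1/\sqrt h}. \tag{5.1}
$$

### 5.1. Removal of the invisible jumps

**Lemma 5.2.** *Condition on all levels and on the marks of the invisible jumps. Almost surely, the total variation distance between the conditional laws of $V_h(I)$ and $\Psi_h(x)$ tends to zero.*

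*Proof.* Write $V_h(I)=\Psi_h(x)+R$ with $R=\sum_kR_k$, where $R_k$ is the contribution of the invisible jumps of cell $k$. Their levels are strictly larger than $\sigma_k$. Hence $\|R_k\|\leq Ce^{-(\sigma_k+\delta)/h}$, with $C$ and $\delta>0$ depending only on the conditioning variables.

Where $M_h$ is invertible, define a vector field in the active coordinates by
$$
\zeta(x)=\Gamma_h^{-1}M_h(x)^{-1}R.
$$
The derivative of $\Psi_h$ along $\zeta$ equals $R$. By Lemma 5.1, $R_k$ lies in the span of the columns of $M_h$ that belong to levels $t_i\leq\sigma_k$. The other entries of $M_h^{-1}R_k$ therefore vanish almost everywhere, and by continuity everywhere. Thus, for bounded $x$ with $|\det M_h(x)|\geq\eta_h$,
$$
\|\zeta\|\leq C\eta_h^{-1}e^{-\delta/h},\qquad|\operatorname{div}\zeta|\leq C\eta_h^{-2}e^{-\delta/h}.
$$

Let $\psi$ be a smooth function with compact support in $(\mathbb R\times(0,1))^{K(I)}$ that is within $\varepsilon$ of the density of $x$ in $L^1$. Let $\chi_h=\chi(\det M_h/\eta_h)$, where $\chi:\mathbb R\to[0,1]$ is smooth, vanishes on $[-1,1]$ and equals one outside $[-2,2]$. By (5.1), $\chi_h\to1$ almost everywhere. For smooth $\varphi$ with $|\varphi|\leq1$, integration by parts gives
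$$
\Big|\frac{\mathrm d}{\mathrm ds}\int\varphi(\Psi_h+sR)\,\psi\chi_h\,\mathrm dx\Big|
=\Big|\int\varphi(\Psi_h+sR)\operatorname{div}(\psi\chi_h\zeta)\,\mathrm dx\Big|
\leq C\eta_h^{-2}e^{-\delta/h}.
$$
The right side tends to zero. Integrating over $s\in[0,1]$, we find that the conditional expectations of $\varphi(\Psi_h+R)$ and $\varphi(\Psi_h)$ differ by at most $2\varepsilon+o(1)$, uniformly in $\varphi$. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

### 5.2. Recovery of the rank

The next lemma shows that the rank can be read from the law of $V_h(I)$ near the observed point.

**Lemma 5.3.** *Fix $t>0$ and partition $\mathbb R^I$ into a grid of cubes of side $e^{-t/h}$. Let $\Pi_h(y)$ be the probability that $V_h(I)$ lies in the cube containing $y$. Then, in probability,*
$$
-h\log\Pi_h(V_h(I))\to\mathcal E_I(t):=\int_0^tr_s(I)\,\mathrm ds.
$$

*Proof.* Fix $\varepsilon>0$. Consider the ordered list of the cells of all jumps with level at most $t$, together with their levels rounded down to multiples of $\varepsilon$. This list takes countably many values and does not depend on $h$. It therefore suffices to work on an event $\Omega'$ on which the list is fixed and $\sum_{k,j}|\xi_{kj}|e^{-(t_{kj}-t)^+}\leq C_0$.

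On $\Omega'$, the jumps of level above $t$ contribute $O(e^{-t/h})$ to $V_h(I)$. We use bars for the deterministic quantities obtained from the listed jumps with their rounded levels. Then $\mathcal E_I(t)\leq\bar{\mathcal E}\leq\mathcal E_I(t)+|I|\varepsilon$.

*Step 1: upper bound.* For a listed jump $\iota$ with rounded level $\bar t_\iota$ in cell $k$, put $u_\iota=\min\{t,\max(\bar t_\iota,\bar\sigma_k)\}$. For a site $y$, let $u_y$ be the minimum of $t$ and the level at which $y$ enters $\bar W^*$. If $y$ lies in the window of the jump, then $u_y\leq u_\iota$.

The size of the jump is $e^{-\bar t_\iota/h}$ times a number in $[-C_0,C_0]$. Round this number and the position of the jump to a grid of mesh $e^{-(u_\iota-\bar t_\iota)/h}$. There are at most $Ce^{2(u_\iota-\bar t_\iota)/h}$ possible results. The error is $O(e^{-u_\iota/h})$ and is confined to the window of the jump.

Once these results are specified for all listed jumps, coordinate $y$ of $V_h(I)$ is known up to $O(e^{-u_y/h})$. This leaves at most $Ce^{(t-u_y)/h}$ grid intervals for it. Since the rank equals $F(W^*)$,
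$$
2\sum_\iota(u_\iota-\bar t_\iota)+\sum_y(t-u_y)=\int_0^t\bar r_s(I)\,\mathrm ds=\bar{\mathcal E}.
$$
On $\Omega'$, the vector $V_h(I)$ thus lies in one of at most $Ce^{\bar{\mathcal E}/h}$ fixed cubes. Consequently,
$$
\mathbb P\big(\Omega',\ \Pi_h(V_h(I))<e^{-(\bar{\mathcal E}+\varepsilon)/h}\big)\leq Ce^{-\varepsilon/h}\to0.
$$

*Step 2: lower bound.* Put $r=r_t(I)$, which is constant on $\Omega'$. We may assume that $r\geq1$. The visible jumps up to level $t$ have $r$ active coordinates. By Lemma 5.1 we can choose $r$ sites such that the corresponding $r\times r$ submatrix $M$ of $M_h$ has a determinant that is not identically zero. Let $\Gamma$ be the corresponding part of $\Gamma_h$, and put $\Omega'_h=\Omega'\cap\{|\det M|\geq\eta_h\}$. By (5.1), $\mathbb P(\Omega'\setminus\Omega'_h)\to0$.

Condition on everything except these $r$ coordinates. Divide their range on $\Omega'$ into $O(\eta_h^{-r})$ boxes of side at most $c\eta_h$. If $c$ is small, then on each box that meets $\{|\det M|\geq\eta_h\}$ every average of values of $M$ has determinant at least $\eta_h/2$ in absolute value.

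Consider the map from the $r$ active coordinates to the $r$ chosen coordinates of $V_h(I)$. Its increment between two points $x,x'$ of such a box is an average of $M$ multiplied by $\Gamma(x-x')$. The map is therefore injective on the box, and its Jacobian is at least $\frac12\eta_h\det\Gamma$ in absolute value.

Now $f$ is bounded and $e^{-rt/h}/\det\Gamma=e^{-\mathcal E_I(t)/h}$. By the change of variables formula, every cube $\mathcal C$ of the partition satisfies
$$
\mathbb P\big(\Omega'_h,\ V_h(I)\in\mathcal C\big)\leq C\eta_h^{-r-1}e^{-(\bar{\mathcal E}-|I|\varepsilon)/h}.
$$
Put $u=\bar{\mathcal E}-(|I|+1)\varepsilon$. At most $e^{u/h}$ cubes have probability $e^{-u/h}$ or more, so
$$
\mathbb P\big(\Omega'_h,\ \Pi_h(V_h(I))\geq e^{-u/h}\big)\leq C\eta_h^{-r-1}e^{-\varepsilon/h}\to0.
$$
Since $\varepsilon$ is arbitrary, the two steps prove the lemma. $\square$

### 5.3. Convergence of the score

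In order to eliminate the scale parameter later, we also consider the direction $\Theta_h=V_h(I^-)/\|V_h(I^-)\|$. Let $t_{\min}$ be the smallest level in the block, and put
$$
S^+=S(I^+),\qquad S^-=S(I^-)-(1-a\ell\,t_{\min}).
$$

**Theorem 5.4.** *Under Assumptions 1 and 2, as $h\to0$,*
$$
\mathbb E[S\mid V_h(I^\pm)]\to S(I^\pm)\quad\text{and}\quad\mathbb E[S\mid\Theta_h]\to S^-\quad\text{in }L^2.
$$
*Moreover, $\mathbb E(S^+)^2=\mathbb EK(I^+)$ and $\mathbb E(S^-)^2=\mathbb E[S^+S^-]=\mathbb EK(I^-)-1$.*

*Proof.* Let $I=I^\pm$ and $V_h=V_h(I)$. The vector $\Psi_h$ is a function of $\mathscr G$ and the marks, and the marks are independent of the levels. By Lemma 4.2, $\mathbb E[(S-S(I))\varphi(\Psi_h)]=0$ for all bounded $\varphi$. Lemma 5.2 and dominated convergence then give
$$
\sup_{|\varphi|\leq1}\big|\mathbb E[(S-S(I))\varphi(V_h)]\big|\to0.
$$
Thus $\mathbb E[S-S(I)\mid V_h]$ tends to zero in $L^1$, and also in $L^2$ because it is bounded in $L^4$.

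By Lemma 5.3, each $\mathcal E_{I'}(t)$ with $I'\subset I$ and $t$ rational is a limit in probability of functions of $V_h$. These variables determine the rank processes $r_t(I')$. By (4.1) they therefore determine the $\sigma_k$, as well as $K(I)$ and $t_{\min}$. Any square integrable function of them can be approximated in $L^2$ by bounded continuous functions of finitely many of them, and is hence an $L^2$-limit of functions of $V_h$. In particular $\mathbb E[S(I)\mid V_h]\to S(I)$, which proves the first assertion.

Now let $I=I^-$. Let $\Xi$ consist of the marks and of all levels diminished by $t_{\min}$. It is independent of $t_{\min}$, which is exponential with rate $a\ell$. All cells are initially open, so $S^-$ is a function of $\Xi$. This gives $\mathbb E(S^-)^2=\mathbb EK(I^-)-1$. The vector $V_h^\circ=e^{t_{\min}/h}V_h$ and its direction $\Theta_h$ are also functions of $\Xi$. By the first assertion,
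$$
\mathbb E[S\mid\Theta_h]-\mathbb E[S^-\mid\Theta_h]\to0\quad\text{in }L^2.
$$

We have seen that $S^--\varphi_h(V_h)\to0$ in probability for suitable functions $\varphi_h$. The first jump dominates $V_h^\circ$, so $h\log\|V_h^\circ\|\to0$ by (5.1). Hence the laws of $(\Xi,t_{\min}-h\log\|V_h^\circ\|)$ and $(\Xi,t_{\min})$ are at total variation distance $o(1)$. Since
$$
V_h=\Theta_h\exp\{-(t_{\min}-h\log\|V_h^\circ\|)/h\},
$$
it follows that $S^--\varphi_h(\Theta_he^{-t_{\min}/h})\to0$ in probability. By truncation, $\mathbb E[S^-\mid\Theta_h,t_{\min}]\to S^-$ in $L^2$, and by independence $t_{\min}$ can be dropped from the condition. This proves the second assertion.

Finally, $\Theta_h$ is a function of $V_h(I^+)$. Passing to the limit in the tower property gives $\mathbb E[S^+S^-]=\mathbb E(S^-)^2$. $\square$

## 6. Local asymptotic normality and efficient estimation

In this section we combine the blocks and prove the main result. Let $\mathbb P^n_{a,b}$ be the law of $\mathbf Y_n=(Y(0),Y(h),\dots,Y(nh))$, where $h=h_n$ is any sequence tending to zero. The law of $\mathbf Y_n/\|\mathbf Y_n\|$ does not depend on $b$.

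**Theorem 6.1.** *Suppose that Assumptions 1 and 2 hold, and let $\kappa$ be given by (4.2), so that $\kappa=\kappa_p$ if $d=1$. For all $a,b>0$ there are functions $\Delta_n$ of $\mathbf Y_n$ such that, under $\mathbb P^n_{a,b}$ and for every bounded sequence $(u_n)$,*
$$
\log\frac{\mathrm d\mathbb P^n_{a\exp(u_n/\sqrt n),\,b}}{\mathrm d\mathbb P^n_{a,b}}=u_n\Delta_n-\frac\kappa2u_n^2+o_P(1),\qquad\Delta_n\xrightarrow{d}\mathscr N(0,\kappa). \tag{6.1}
$$
*The same expansion, with the same $\Delta_n$, holds for the laws of $\mathbf Y_n/\|\mathbf Y_n\|$.*

*Proof.* The proof has three steps. We first enclose the data between two experiments with independent blocks, then expand their likelihood ratios, and finally let the block length grow. By passing to subsequences we may assume that $u_n\to u$. We put $a'=ae^{u_n/\sqrt n}$ and let $\mathscr D_n$ be generated either by $\mathbf Y_n$ or by $\mathbf Y_n/\|\mathbf Y_n\|$.

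*Step 1.* Divide the cells into consecutive blocks of length $\ell$. Let $\mathscr D_n^-$ be generated by the directions $\Theta_h$ of the first $\lfloor n/\ell\rfloor$ blocks. Let $\mathscr D_n^+$ be generated by $X(0)$ and the vectors $V_h(I^+)$ of the first $\lceil n/\ell\rceil$ blocks. Then
$$
\mathscr D_n^-\subset\mathscr D_n\subset\mathscr D_n^+.
$$
Indeed, each $bV_h(I^-)$ is a vector of residuals, and thus a linear function of $\mathbf Y_n$. For the second inclusion, extend the sequence $Y(kh)-B\Phi^kX(0)$ by zero to $k<0$. Its residuals are the sums of the block contributions $bV_h(I^+)$, and it can be recovered from them recursively by (3.2).

Let $\mathbb Q_n$ be obtained by changing to $a'$ the rate of the first $p+1$ gaps in each cell of these blocks, leaving everything else unchanged. Squared Hellinger distances are subadditive under products, and $n\cdot h^{1/2}(a'-a)^2\to0$. By Lemma 3.2, the law of $\mathbf Y_n$ under $\mathbb Q_n$ is therefore within $o(1)$ of $\mathbb P^n_{a',b}$ in total variation.

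The corresponding likelihood ratios differ by $o(1)$ in $L^1$. It thus suffices to study the likelihood ratios $\mathcal L_n^-$, $\mathcal L_n$ and $\mathcal L_n^+$ of $\mathbb Q_n$ on the three $\sigma$-algebras.

*Step 2.* The likelihood ratio of the modified gaps in one block is $1+u_nS/\sqrt n+O(1/n)$ in $L^2$. By Theorem 5.4 and the independence of the blocks, $\mathcal L_n^\pm=\prod_j(1+\epsilon^\pm_{nj})$, where the $\epsilon_{nj}^\pm$ are independent, identically distributed and centred, and
$$
\sqrt n\,\epsilon^\pm_{nj}-uS_j^\pm\to0\quad\text{in }L^2.
$$
Here $S_j^\pm$ is the copy of $S^\pm$ belonging to block $j$. Put $\kappa_\ell^\pm=\mathbb E(S^\pm)^2/\ell$. Then $\max_j|\epsilon_{nj}^\pm|\to0$ and $\sum_j(\epsilon_{nj}^\pm)^2\to u^2\kappa_\ell^\pm$ in probability. Expanding the logarithm gives
$$
\log\mathcal L_n^\pm=u\Delta_{n,\ell}^\pm-\tfrac12u^2\kappa_\ell^\pm+o_P(1),\qquad\Delta_{n,\ell}^\pm=n^{-1/2}\sum_jS_j^\pm.
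$$
By the central limit theorem and Theorem 5.4, $\Delta^-_{n,\ell}$ and $\Delta^+_{n,\ell}-\Delta^-_{n,\ell}$ converge jointly to independent centred normal variables with variances $\kappa_\ell^-$ and $\kappa_\ell^+-\kappa_\ell^-$.

*Step 3.* The nonnegative variables $\mathcal L_n^\pm$ and their limits in law all have mean one, so both sequences are uniformly integrable. Since $\mathcal L_n-\mathcal L_n^-=\mathbb E[\mathcal L_n^+-\mathcal L_n^-\mid\mathscr D_n]$,
$$
\limsup_n\mathbb E|\mathcal L_n-\mathcal L_n^-|\leq\lim_n\mathbb E|\mathcal L_n^+-\mathcal L_n^-|\leq|u|\,(\kappa_\ell^+-\kappa_\ell^-)^{1/2}.
$$
The last inequality is the usual bound for the $L^1$-distance between two shifted normal densities.

By Proposition 4.3 and Theorem 5.4, both $\kappa_\ell^\pm$ tend to $\kappa$. Writing $\Lambda_n(u_n)$ for the log-likelihood ratio on either choice of $\mathscr D_n$, we conclude that, for every $\varepsilon>0$,
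$$
\lim_{\ell\to\infty}\limsup_{n\to\infty}\mathbb P\big(|\Lambda_n(u_n)-u_n\Delta^-_{n,\ell}+\tfrac12\kappa u_n^2|>\varepsilon\big)=0. \tag{6.2}
$$
Define $\Delta_n=\Lambda_n(1)+\kappa/2$ for the full data, with $\Delta_n=0$ where this is infinite. Applying (6.2) to $(u_n)$ and to the constant sequence $1$ proves the theorem. $\square$

By Hájek's convolution theorem (see [14, 16]), the limit law of $\sqrt n(\hat a_n-a)$ for any regular estimator is the convolution of $\mathscr N(0,a^2/\kappa)$ with another distribution, even if $b$ is known. This bound can be attained without knowledge of $b$.

**Theorem 6.2.** *Suppose in addition that $a$ lies in the interior of a known compact interval $\mathcal A\subset(0,\infty)$. There are estimators $\hat a_n$, depending on the data only through $\mathbf Y_n/\|\mathbf Y_n\|$, such that*
$$
\sqrt n\,(\hat a_n-a)=\frac a\kappa\Delta_n+o_P(1)\xrightarrow{d}\mathscr N\Big(0,\frac{a^2}\kappa\Big).
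$$
*They are regular and asymptotically efficient.*

*Proof.* We use Le Cam's one-step construction. Lemma A.1 provides a scale-invariant estimator $\tilde a_n$ with values in the grid $\exp(\mathbb Z/\sqrt n)$ such that $\tilde u_n=\sqrt n\log(\tilde a_n/a)$ is bounded in probability. For $\alpha$ in the grid, let $q_n(\alpha)$ be the likelihood of $\mathbf Y_n/\|\mathbf Y_n\|$ with respect to a common dominating measure. Define
$$
\log\hat a_n=\log\tilde a_n+\frac1{\kappa\sqrt n}\Big[\log\frac{q_n(\tilde a_ne^{1/\sqrt n})}{q_n(\tilde a_n)}+\frac\kappa2\Big],
$$
with $\hat a_n=\tilde a_n$ if the bracket is not finite.

With probability arbitrarily close to one, $\tilde u_n$ takes one of a bounded number of bounded deterministic values. Hence (6.1) may be applied at $\tilde u_n$ and $\tilde u_n+1$, and the bracket equals $\Delta_n-\kappa\tilde u_n+o_P(1)$. This gives the expansion. Regularity follows from Le Cam's third lemma. $\square$

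For the Gamma process on a growing horizon, both parameters can be estimated efficiently.

**Corollary 6.3.** *In the setting of Theorem 6.2, let $L$ be a Gamma process, $Q(0)\neq0$ and $N=nh\to\infty$. Then, for all real $u$ and $v$,*
$$
\log\frac{\mathrm d\mathbb P^n_{a\exp(u/\sqrt n),\,b\exp(v/\sqrt N)}}{\mathrm d\mathbb P^n_{a,b}}=u\Delta_n+v\Delta_n'-\frac{\kappa u^2+av^2}2+o_P(1),
$$
*where $(\Delta_n,\Delta_n')\xrightarrow{d}\mathscr N(0,\operatorname{diag}(\kappa,a))$. Choose a row vector $\beta$ with $\beta Q(0)=P(0)$, and put $\hat L=h\sum_{k=1}^n\beta Y(kh)$ and $\hat b_n=\hat L/(N\hat a_n)$. Then $(\hat a_n,\hat b_n)$ is asymptotically efficient, and*
$$
\big(\sqrt n(\hat a_n-a),\ \sqrt N(\hat b_n-b)\big)\xrightarrow{d}\mathscr N\big(0,\operatorname{diag}(a^2/\kappa,\ b^2/a)\big).
$$

*Proof.* Summing the state recursion gives
$$
\hat L=\beta B\,h(\mathrm{Id}-\Phi)^{-1}\Big[\sum_{k=1}^nZ_k-\Phi\big(X(N)-X(0)\big)\Big].
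$$
Here $h(\mathrm{Id}-\Phi)^{-1}=-A^{-1}+O(h)$ and $-\beta BA^{-1}E_p=1$. Thus $\hat L-L(N)$ has variance $O(1+Nh^2)=o(N)$, and by stationarity it has mean zero. Put $\Delta_n'=(\hat L/b-aN)/\sqrt N$.

Let $a'=ae^{u/\sqrt n}$ and $b'=be^{v/\sqrt N}$. By Lemma 3.2 ii), the change in the law of $X(0)$ is negligible. For the path of $L$ on $[0,N]$, the likelihood ratio of $(a',b')$ to $(a',b)$ is the Esscher density
$$
\exp\Big\{\Big(\frac1b-\frac1{b'}\Big)L(N)-a'N\log\frac{b'}b\Big\}=\exp\Big\{v\Delta_n'-\frac{av^2}2+o_P(1)\Big\}
$$
under $(a',b)$, where we have used $\sqrt N(a'-a)\to0$.

This density is uniformly integrable, since its limit in law has mean one. It is also asymptotically equal to a function of $\mathbf Y_n$. Its conditional expectation given $\mathbf Y_n$ therefore has the same expansion. By Theorem 6.1, $\mathbb P^n_{a',b}$ and $\mathbb P^n_{a,b}$ are mutually contiguous, so we may add (6.1) to obtain the joint expansion.

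For fixed $\ell$, both $\Delta^-_{n,\ell}$ and $\Delta'_n$ are, up to $o_P(1)$, sums over independent blocks that satisfy Lyapunov's condition. The covariance of these sums is at most
$$
Ch^{-1/2}\|S^-\|_{L^4}\|L(\ell h)\|_{L^{4/3}}=O(h^{1/4})
$$
in absolute value. Together with (6.2), this gives the joint limit law. Finally, $\sqrt N(\hat b_n/b-1)=\Delta_n'/a+o_P(1)$, which proves the remaining assertions. $\square$

## 7. An example

In this section we evaluate the bounds for the model simulated in [5, Section 7]. It has a Gamma driver with $a=1$ and $b=2$, and the polynomials
$$
P(z)=z^3+2z^2+\tfrac32z+\tfrac12,\qquad Q(z)=1+z.
$$
Since $P(z)=(z+1)(z^2+z+\frac12)$, a common factor must be cancelled before our results are applied. The process has minimal order $(2,0)$, and its constant is $\kappa_2=2/3$. Any CARMA$(3,1)$ model satisfying Assumption 2 has the constant $\kappa_3$ instead.

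The asymptotic variances as $h\to0$ and $N\to\infty$ compare as follows.

| Data | Variance for $a$ | Variance for $b$ |
|---|---|---|
| Unit increments of $L$, the benchmark of [5] | $1.55/N$ | $10.2/N$ |
| Increments of $L$ at spacing $h$ [13] | $h/N$ | $4/N$ |
| The CARMA process above at spacing $h$ | $1.5\,h/N$ | $4/N$ |
| A coprime CARMA$(3,1)$ process with $Q(0)\neq0$ at spacing $h$ | $1.64\,h/N$ | $4/N$ |

The filter causes no asymptotic loss for the scale parameter. By (4.3), it increases the optimal variance for the shape parameter by a factor of at most two, whatever its order.

## Appendix A. Auxiliary results

### A.1. Auxiliary results for Section 3

*Proof of Lemma 3.2.* We take $b=1$ and omit the index of the cell. By controllability, the vectors $(hA)^jE_p/j!$, $0\leq j<p$, form a basis of $\mathbb R^p$. By the Cayley–Hamilton theorem, the coordinates of $w_h(\tau)$ in this basis are analytic in $(h,\tau)$ and equal $(1-\tau)^j$ at $h=0$.

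The determinant of these coordinates at $\tau_1,\dots,\tau_p$, divided by $\prod_{r<s}(\tau_s-\tau_r)$, is therefore analytic and equals $\pm1$ at $h=0$. By Cramer's rule, for small $h$ and all $\tau\in[0,1]$,
$$
w_h(\tau)=\sum_{r=1}^pl_r(\tau)w_h(\tau_r),\qquad|l_r(\tau)|\leq C\prod_{1\leq s<s'\leq p}|\tau_s-\tau_{s'}|^{-1}.
$$
We decrease $\gamma$, if necessary, so that $\gamma\leq1$ and the last bound has a finite moment of order $\gamma$.

Let $j\geq p+2$, and let $Z^{<j}$ be the sum of the first $j-1$ terms in (3.1). Then $Z$ is obtained from $Z^{<j}$ by shifting each $\xi_r$, $r\leq p$, by
$$
y_r=\sum_{i\geq j}\xi_ie^{-(t_i-t_r)/h}l_r(\tau_i).
$$
These shifts are independent of $\xi_1,\dots,\xi_p$. Since $f$ has bounded variation, they change the law of $(\xi_1,\dots,\xi_p)$ by at most $\min(1,C\sum_r|y_r|)\leq C\sum_r|y_r|^\gamma$ in total variation.

A gap with rate in $\mathcal A$ satisfies $\mathbb Ee^{-\gamma g/h}\leq Ch$. We apply this to all gaps between $t_p$ and $t_i$ except $g_j$. Whatever the rates in $\mathcal A$, we find that the conditional laws of $Z$ and $Z^{<j}$ given $g_j$ are at total variation distance at most
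$$
\delta_j=C(Ch)^{j-p-1}.
$$

Let $\mu^{(j)}$ be the law of $Z$ when the first $j$ gaps have rate $a'$ and the others have rate $a$. Its density with respect to $\mu^{(j-1)}$ is $1+\Upsilon$, where
$$
\Upsilon=\mathbb E[\varrho-1\mid Z],\qquad\varrho=\frac{a'}ae^{-(a'-a)g_j},\qquad\|\varrho-1\|_{L^3}\leq C|a'-a|.
$$
Since $Z^{<j}$ is independent of $g_j$,
$$
\mathbb E|\Upsilon|=\sup_{|\varphi|\leq1}\mathbb E\big[(\varrho-1)\big(\varphi(Z)-\varphi(Z^{<j})\big)\big]\leq C\delta_j|a'-a|.
$$
Therefore
$$
d_H(\mu^{(j)},\mu^{(j-1)})^2\leq\mathbb E\Upsilon^2\leq\big(\mathbb E|\Upsilon|\;\mathbb E|\Upsilon|^3\big)^{1/2}\leq C\delta_j^{1/2}|a'-a|^2.
$$
Moreover, $\mu^{(p+1)}=\mu_{a',a}$ and $d_{TV}(\mu^{(j)},\mu_{a',a'})\leq2\delta_{j+1}\to0$. Summing the Hellinger distances over $j\geq p+2$ proves i).

Conditioning on everything except $\xi_1,\dots,\xi_p$ shows that $Z_1$ has a density. Hence so does the stationary law $\nu_{a,b}$, which is the law of $\Phi X(0)+Z_1$. These laws form a convolution semigroup in $a$, and $\nu_{\varepsilon,b}$ tends weakly to the point mass at zero as $\varepsilon\to0$. For $a\geq a_0>0$, the continuity of translations in $L^1$ gives
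$$
d_{TV}(\nu_{a+\varepsilon,b},\nu_{a,b})\leq d_{TV}(\nu_{a_0+\varepsilon,b},\nu_{a_0,b})\to0.
$$
The parameter $b$ acts by dilation, which is also continuous in $L^1$. This proves ii). $\square$

### A.2. Auxiliary results for Section 4

*Proof of the asymptotic statement in Theorem 4.4.* By (4.6), $\mathbb P(D=j)=u_j/\sum_{i<p}u_i$ for $j<p$, where
$$
\sum_{j\geq0}u_jz^j=\frac{1-z}{G_\lambda(z)-z}=\frac1{1-H(z)},\qquad H(z)=\sum_{j\geq0}\mathbb P(2c_0>j)z^j.
$$
The entire function $H$ has strictly positive coefficients, and $H(0)<1$. Hence all $u_j$ are positive, and $1-H$ has a unique zero of smallest modulus, which is simple and positive. We write this zero as $e^{-x}$, with $x=x(\lambda)$.

By the residue theorem, $u_je^{-jx}$ converges to a positive continuous function of $\lambda$, uniformly on $[1/4,3/4]$. In particular it is bounded above and below there. The function $x$ is smooth and strictly increasing. Since $H(1)=2\lambda$ and $H'(1)=\lambda+2\lambda^2$, we have $x(\lambda)\sim2\lambda-1$ as $\lambda\to1/2$.

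By (4.5),
$$
\mathbb P(s^\lambda=1)=\Big(\sum_{j<p}u_j\Big)^{-2}\sum_{i+j+l=p-1}u_iu_j\,\mathbb P(2c_0=l).
$$
Put $\lambda=\frac12+\frac y{2p}$. For fixed $y\neq0$ we obtain $p\,\mathbb P(s^\lambda=1)\to y^2e^y/(e^y-1)^2$. For $\lambda\in[1/4,3/4]$ we also obtain the bound
$$
p\,\mathbb P(s^\lambda=1)\leq Cp^2\frac{\sinh^2(x/2)}{\sinh^2(px/2)}\leq Ce^{-c|y|}.
$$

The remaining values of $\lambda$ are negligible. By (4.5), $s^\lambda$ is stochastically decreasing in $\lambda$. Since $x(1/4)<0<x(3/4)$, the geometric bounds on $u_j$ show that $\mathbb P(s^{1/4}\leq1)$ and $\mathbb P(s^{3/4}\geq1)$ are exponentially small in $p$. This disposes of $\lambda\leq1/4$ and of $3/4\leq\lambda\leq p$. For $\lambda>p$ we use $\mathbb P(s^\lambda\geq1)\leq\mathbb P(2c_0<p)$, whose integral over $(p,\infty)$ is exponentially small as well.

By (4.3) and dominated convergence,
$$
p^2\Big(\kappa_p-\frac12\Big)\to\frac14\int_{-\infty}^\infty\frac{y^2e^y}{(e^y-1)^2}\,\mathrm dy=\frac{\pi^2}6.\qquad\square
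$$

### A.3. Auxiliary results for Section 6

**Lemma A.1.** *In the setting of Theorem 6.2 there is an estimator $\tilde a_n$ with values in $\exp(\mathbb Z/\sqrt n)$, depending only on $\mathbf Y_n/\|\mathbf Y_n\|$, such that $\sqrt n(\tilde a_n-a)=O_P(1)$.*

*Proof.* The residuals $U^1_p,U^1_{2p},\dots$ are independent and identically distributed. Let $\pi_n(a)$ be the probability of the event
$$
\Omega_h=\{|U^1_{2p}|<e^{-1/h}|U^1_p|\}.
$$
Let $\hat\pi_n$ be its empirical frequency over $\lfloor n/(2p)\rfloor$ disjoint pairs. Then $\hat\pi_n$ is scale invariant and $\hat\pi_n-\pi_n(a)=O_P(n^{-1/2})$.

As in the proof of Theorem 5.4, $-h\log|U_p^1|$ converges to the smallest level in the $p_1$ cells contributing to it. Hence the indicator of $\Omega_h$ converges in probability to that of an event $\Omega_0$, which depends only on the first gaps and has probability $\pi(a)=\frac12e^{-p_1a}$.

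Let $\varrho$ be the likelihood ratio of $a'$ to $a$ for the first $p+1$ gaps of the cells $1,\dots,2p$. By Lemma 3.2, for $a'$ near $a$,
$$
\pi_n(a')-\pi_n(a)=\mathbb E_a[(\varrho-1)\mathbf 1_{\Omega_h}]+O(h^{1/4}|a'-a|),\qquad\pi(a')-\pi(a)=\mathbb E_a[(\varrho-1)\mathbf 1_{\Omega_0}].
$$
We have $\|\varrho-1\|_{L^2}\leq C|a'-a|$. The functions $\pi_n$ are therefore uniformly Lipschitz on $\mathcal A$, and so they converge uniformly to $\pi$. By the Cauchy–Schwarz inequality, the two increments above differ by $o(1)|a'-a|$, uniformly for $a'$ in a fixed neighbourhood of $a$.

Since $\pi'<0$, these two facts give $|\pi_n(a')-\pi_n(a)|\geq c|a'-a|$ for all $a'\in\mathcal A$ and all large $n$. Any minimizer $\tilde a_n$ of $|\pi_n(\cdot)-\hat\pi_n|$ over $\mathcal A\cap\exp(\mathbb Z/\sqrt n)$ thus has the required properties. $\square$
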